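# A TWO-TERM LAW FOR THE NUMBER OF ATTAINERS IN A CLASS OF LARGE-SCALE SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for the Karush–Kuhn–Tucker system of a semi-infinite program need the number $p$ of attainers as an input. We determine how $p$ grows with the dimension when a smooth, strongly convex integral functional is minimized over the polynomials of degree at most $n$ lying above an analytic obstacle on $[-1,1]$. Suppose that the pointwise minimizer of the integrand meets the obstacle at $N\ge1$ points, all interior and transversal, and let $\omega$ be the arcsine measure of the set where it lies below the obstacle. We prove that
$$p=\frac{\omega}{2}\,n+\frac{N}{2\pi^2}\log^2 n+O(\log n).$$
The attainers follow the arcsine law on that set, and each crossing point attracts the same surplus, whatever the objective. Strict complementarity fails at no more than $O(\log n)$ active indices.

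**Key words.** semi-infinite programming, Karush–Kuhn–Tucker system, attainer, one-sided approximation, arcsine law

**AMS subject classifications.** 90C34, 90C06, 41A29, 30C15

## 1. Introduction.

For $x\in\mathbb R^{n+1}$ put $P_x(v)=\sum_{i=0}^n x_iv^i$. The subject of this paper is the semi-infinite programming (SIP) problem
$$\min\ f(x)=\int_{-1}^1\Lambda(v,P_x(v))\,dv\quad\text{subject to}\quad g(x,v)=\psi(v)-P_x(v)\le0\ \ \forall v\in\Omega, \tag{1.1}$$
where $\Omega=[-1,1]$. Its Karush–Kuhn–Tucker (KKT) system consists of feasibility together with
$$\nabla f(x)+\sum_{j=1}^p u_j\nabla_xg(x,v^j)=0,\qquad u_j>0,\quad v^j\in V(x), \tag{1.2}$$
where $V(x)=\{v\in\Omega: g(x,v)=0\}$ is the active set. The points $v^j$, taken to be distinct, are the *attainers*.

Problem (1.1) includes least squares approximation by nonnegative polynomials, which is used in density reconstruction [5] and structure-preserving approximation [14]. See [3] for related projection algorithms and [6] for the general theory of SIP.

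Ni, Ling, Qi, and Teo [11] solve the KKT system of a large-scale SIP problem by a truncated projected Newton-type algorithm. The number $p$ is fixed in advance, since it determines the size of the system. One of their test problems has the form (1.1), and they keep $p=1$ while increasing the degree. This raises the question of what $p$ should be when $n$ is large. Carathéodory's theorem says only that some $p\le n+1$ will do.

The closest results known to us concern unconstrained approximation. Kadec [7] proved that the alternation points of best uniform approximants follow the arcsine law along a subsequence of degrees. Blatt [1] sharpened the error bound, and Kroó and Swetits [8] studied the interpolation points of best $L_p$ approximants. In those problems the Chebyshev property supplies the points, and the issue is their location. It also controls one-sided approximation of a function by its own majorants [2]. In (1.1) the constraint binds on only a part of $\Omega$, and the number of points is itself unknown. For a quadratic objective, the leading term of a lower bound is suggested by Szegő's theorem on Toeplitz eigenvalues and a dimension count in the manner of Landau [9]. We know of no earlier matching upper bound or second term.

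We obtain both for all large $n$, assuming a smooth strongly convex integrand, an analytic obstacle, and transversal interior crossings. Active indices are double zeros of the slack, while attainers are poles of a transform of the multiplier. We show that complementarity fixes the size of the product of these two analytic functions near each crossing point. Upper bounds for the two factors then become two-sided, and zeros and poles can be counted by potential theory, in the tradition of Erdős and Turán [4].

Section 2 states the results. Basic estimates are derived in section 3, the product is analyzed in section 4, and the count is carried out in section 5. Section 6 contains some comments.

Throughout, $n$ is sufficiently large. The letters $C,c$ denote positive constants independent of $n$ and of the choice of multipliers, and $A\asymp B$ means $cB\le A\le CB$. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|\theta|$ is the distance to $0$ in $\mathbb T$. Complex variables are written $\zeta=\theta+iy$.

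## 2. The main result.

We make two assumptions.

(A1) $\Lambda\in C^\infty(\Omega\times\mathbb R)$ satisfies $\partial_z^2\Lambda(v,z)\ge c_0>0$, and $\psi$ is real analytic in a neighborhood of $\Omega$.

By (A1), $\Lambda(v,\cdot)$ has a unique minimizer $z_*(v)$, which is smooth in $v$.

(A2) The function $z_*-\psi$ has $N\ge1$ zeros $v_1^*,\dots,v_N^*$ in $\Omega$. All are simple and lie in $(-1,1)$.

Problem (1.1) has a unique solution $x^n$. The Slater condition holds, so (1.2) is solvable at $x^n$ [6]. Put
$$\Omega_-=\{v\in\Omega:z_*(v)<\psi(v)\},\qquad \omega=\frac1\pi\int_{\Omega_-}\frac{dv}{\sqrt{1-v^2}}.$$

THEOREM 2.1. *Suppose that* (A1) *and* (A2) *hold, and let $\varphi\in C^2(\Omega)$. For large $n$ the set $V(x^n)$ is finite. Uniformly over all solutions of* (1.2) *at $x^n$ and all sets $A$ with $\{v^1,\dots,v^p\}\subset A\subset V(x^n)$,*
$$\sum_{v\in A}\varphi(v)=\frac n{2\pi}\int_{\Omega_-}\frac{\varphi(v)\,dv}{\sqrt{1-v^2}}+\frac{\log^2n}{2\pi^2}\sum_{k=1}^N\varphi(v_k^*)+O(\log n). \tag{2.1}$$

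Taking $\varphi=1$ gives the following.

COROLLARY 2.2. *Under* (A1) *and* (A2)*, both $p$ and $|V(x^n)|$ equal*
$$p_*(n)+O(\log n),\qquad\text{where }\ p_*(n)=\frac\omega2\,n+\frac N{2\pi^2}\log^2n.$$
*In particular, only $O(\log n)$ active indices can fail to be attainers.*

*Remarks.* (1) A solution of the constrained system (2.10) of [11] is a KKT point with at most $p$ attainers. For (1.1), that system therefore has no solution if $p<p_*(n)-C\log n$. If $p>p_*(n)+C\log n$, the points $v^j$ must repeat, and the linear independence assumption of [11] fails. Thus $O(\log n)$ candidates for $p$ remain.

(2) For example, the $L^2(\Omega)$ projection of the function $v$ onto the nonnegative polynomials of degree at most $n$ vanishes at $n/4+(\log^2n)/(2\pi^2)+O(\log n)$ points of $\Omega$.

Problem II of [11] is the borderline case $z_*=\psi$, which (A2) excludes. The classical zero-counting argument of one-sided approximation (cf. [2]) settles it.

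PROPOSITION 2.3. *Let $n\ge1$, and minimize $\int_0^1(P_x-\tan v)^2dv$ subject to $P_x\ge\tan v$ on $[0,1]$. Then every active index is an attainer, and $p=\lceil n/2\rceil+1$.*

*Proof.* Let $s=P_x-\tan$ at the solution. Define the index of a set by counting its interior points twice and the endpoints once. Since $s^{(n+1)}<0$ on $(0,1]$, Rolle's theorem shows that the active set has index at most $n+1$.

If the attainers had index at most $n$, some nonzero polynomial $q$ of degree at most $n$ would be nonnegative on $[0,1]$ and vanish at all of them. Then (1.2) would give $0<2\int sq=\sum u_jq(v^j)=0$. Hence the two sets coincide and have index $n+1$. The Hermite remainder formula and $s\ge0$ force the nodal polynomial to be nonpositive on $[0,1]$, so $v=1$ is active. The count follows. ∎

Consequently the KKT system of that test problem has no exact solution with $p=1$ once $n\ge1$.

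## 3. Basic estimates.

From now on (A1) and (A2) are assumed. We substitute $v=\cos\theta$ and define on $\mathbb T$
$$w=|\sin\theta|,\qquad a=(z_*-\psi)(\cos\theta),\qquad s=-g(x^n,\cos\theta)\ge0,$$
$$L(\theta,z)=\Lambda(\cos\theta,\psi(\cos\theta)+z).$$
Let $Z$ be the set of the $2N$ zeros of $a$, and put
$$\Gamma=\{a<0\},\qquad d=\operatorname{dist}(\cdot,Z),\qquad t=1+nd.$$
Then $|a|\asymp d$. With $a_+=\max\{a,0\}$, set
$$e=s-a_+,\qquad b=L_z(\theta,a_+),\qquad R=L_z(\theta,s),\qquad E=L(\theta,s)-L(\theta,a_+).$$
The function $b$ vanishes off $\Gamma$. On $\Gamma$ it equals $|a|$ times a smooth positive function. Since $e=s\ge0$ on $\Gamma$, we have $be\ge0$ and $E\ge be+c_0e^2/2$.

Let $\mu=\sum_ju_j(\delta_{\theta_j}+\delta_{-\theta_j})$, where $\cos\theta_j=v^j$. By (1.2) and symmetry, the even measure
$$\nu=\mu-Rw\,d\theta$$
annihilates all trigonometric polynomials of degree at most $n$. Complementarity gives $s=s'=0$ on $\operatorname{supp}\mu$.

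We shall use a consequence of Poisson summation. If $\eta$ is a fixed Schwartz function and $k(\theta)=\frac1{2\pi}\sum_m\eta(m/n)e^{im\theta}$, then
$$|k|+n^{-1}|k'|\le CK_n,\qquad K_n(\theta):=n(1+n|\theta|)^{-8}. \tag{3.1}$$

LEMMA 3.1. *There is an even function $F$ such that $F+\psi(\cos\theta)$ is a trigonometric polynomial of degree at most $n/2$ and $r=F-a_+$ satisfies*
$$0\le r\le Cn^{-1}t^{-6},\qquad |r'|\le Ct^{-6}.$$

*Proof.* Take $\eta$ even, supported in $(-\frac12,\frac12)$, and equal to $1$ near $0$. Let $q=a_++\psi(\cos\theta)$. Within distance $d(\theta)$ of $\theta$, the function $q$ coincides with one of two fixed smooth functions. At any other point $\theta'$ it differs from that function by $O(|\theta'-\theta|)$, and the derivatives differ by $O(1)$. Hence (3.1) gives
$$|k*q-q|\le Cn^{-1}t^{-6},\qquad |(k*q-q)'|\le Ct^{-6}.$$
With $m=\lfloor n/6\rfloor$, define
$$J(\theta)=n\int_{\theta-\pi/m}^{\theta+\pi/m}\Big(\frac{\sin(m\tau/2)}{m\sin(\tau/2)}\Big)^6d\tau .$$
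This is an even trigonometric polynomial of degree at most $n/2$, with $J\asymp(1+n|\theta|)^{-6}$ and $|J'|\le CnJ$. Take $F=k*q-\psi(\cos\theta)+Cn^{-1}\sum_{\xi\in Z}J(\theta-\xi)$ with $C$ large. ∎

Put $Q=s-F=e-r$. This is an even trigonometric polynomial of degree at most $n$.

LEMMA 3.2. *The following statements hold.*

(i) *$\int Ew\le Cn^{-3}$ and $|Q|+|e|\le C\min\{n^{-1/2},t/n\}$.*

(ii) *The zeros of $s$ on $\mathbb T$ are finite in number and lie in $\Gamma\cup\{t\le C\}$.*

(iii) *$|\nu|(I)\le Ct(\theta)n^{-2}$ for every arc $I$ of length $1/n$ containing $\theta$.*

(iv) *For each $\xi\in Z$ and each fixed $\epsilon>0$, $\int_{|\theta-\xi|\le\epsilon}e^2\ge cn^{-3}$.*

*Proof.* The function $F$ is the slack of a feasible point. Therefore $\int Ew\le C\int(br+r^2)\le Cn^{-3}$, and so $\int Q^2w\le Cn^{-3}$. The Legendre polynomial of degree $k\ge1$ is bounded at $\cos\theta$ by $\min\{1,(kw)^{-1/2}\}$ [13, section 7.3]. Expanding $Q$ in these polynomials gives
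$$|Q|\le C\min\{n^{-1/2},n^{-1}w^{-1/2}\}.$$
The same bound holds for $e$. Since $w\asymp1$ near $Z$, (i) follows.

At a zero of $s$ outside $\Gamma$ we have $a=|e|$. This first forces $d\to0$ and then $d\le C/n$. Since $s$ is analytic and tends uniformly to $a_+\not\equiv0$, we obtain (ii).

Next, $|R|\le C(b+|e|)\le Ct/n$, and $\nu$ annihilates $J(\cdot-\theta)$. Thus
$$\mu(I)\le C\int J(\cdot-\theta)|R|\le Ct(\theta)n^{-2},$$
which proves (iii).

For (iv), take a smooth cutoff $\beta$ supported close to $\xi$ with $\beta(\xi)=1$. Because of the corner of $a_+$ at $\xi$, the $m$th Fourier coefficient of $\beta a_+$ has modulus at least $cm^{-2}$ for large $m$. That of $\beta s$ is $O(m^{-3})$ for $m\ge2n$, uniformly in $n$. Parseval's identity gives (iv). ∎

Since $e$ is bounded, Taylor's formula now yields
$$E\asymp be+e^2\asymp eR,\qquad e'R=E'-b'e+O(e^2),\qquad |b'e|\le CE/d. \tag{3.2}$$
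For the middle relation, note that
$$E'-e'R=L_\theta(\theta,s)-L_\theta(\theta,a_+)+a_+'(R-b),$$
and that $b'=L_{\theta z}+a_+'L_{zz}$, evaluated at $(\theta,a_+)$.

We introduce the positive measures
$$\sigma=n^{-1}t^{-5}|\nu|,\qquad \Sigma=Ew\,d\theta+\sigma .$$
By Lemma 3.2,
$$|\nu|(\mathbb T)\le C,\qquad\Sigma(\mathbb T)\le Cn^{-3},\qquad\sigma\{d\ge\rho\}\le Cn^{-3}(1+n\rho)^{-3}. \tag{3.3}$$
For $\xi\in Z$ fix a smooth cutoff $\beta_\xi$ equal to $1$ near $\xi$. Its support is chosen so small that $d=|\theta-\xi|$ and $w\asymp1$ there, and the supports are disjoint. Let $m_\xi=\int\beta_\xi Q'\,d\nu$.

LEMMA 3.3. *As measures, $|Q\nu|\le C\Sigma$ and $cEw\,d\theta\le-Q\nu+C\sigma$. For every $\gamma\in C^1(\mathbb T)$,*
$$\Big|\int\gamma Q'\,d\nu\Big|\le C\int\Big(|\gamma'|+\frac{|\gamma|}d+\frac{|\gamma|}w\Big)d\Sigma, \tag{3.4}$$
*where $0/0=0$, and*
$$\Big|\int\gamma Q'\,d\nu-\sum_{\xi\in Z}m_\xi\gamma(\xi)\Big|\le Cn^{-3}\|\gamma\|_{C^1}. \tag{3.5}$$

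*Proof.* Complementarity gives
$$Q\nu=-F\mu+(r-e)Rw\,d\theta,\qquad Q'\nu=-F'\mu+(r'-e')Rw\,d\theta .$$
By Lemmas 3.1 and 3.2(ii), $n|F|+|F'|\le Ct^{-6}$ on $\operatorname{supp}\mu$. Hence $|Q\nu+eRw\,d\theta|\le C\sigma$, and the first two assertions follow from (3.2).

Likewise, $d\cdot|Q'\nu+e'Rw\,d\theta|\le C\sigma$. By (3.2) and integration by parts,
$$-\int\gamma e'Rw=\int(\gamma w)'E+O\Big(\int|\gamma|Ew/d\Big).$$
This proves (3.4). Finally, $Q'\nu$ is odd, and the odd part of $\gamma-\sum\gamma(\xi)\beta_\xi$ vanishes on $Z\cup\{0,\pi\}$. Applying (3.4) to that odd part gives (3.5). ∎

## 4. The product of the slack and the dual function.

For a real measure $\vartheta$ on $\mathbb T$ and $y>0$, let
$$\mathcal C\vartheta(\zeta)=\int\kappa(\zeta-\theta')\,d\vartheta(\theta'),\qquad\kappa(\zeta)=\frac i{2\pi}\cot\frac\zeta2 .$$
The real part of $\kappa(\theta+iy)$ is the Poisson kernel $\Pi_y(\theta)$. Estimates below refer to $y$ in a fixed bounded range, where $\Pi_y(\theta)\asymp y/(y+|\theta|)^2$.

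The dual function is $W=\mathcal C\nu=2\sum_{m>n}\hat\nu_me^{im\zeta}$. If $q$ is a trigonometric polynomial of degree at most $n$, then so is $(q(\theta')-q(\zeta))\kappa(\zeta-\theta')$ as a function of $\theta'$. Therefore
$$H:=QW=\mathcal C(Q\nu),\qquad Y:=Q'W=\mathcal C(Q'\nu).$$

We need two elementary facts.

LEMMA 4.1. (i) *Let $A,B$ be analytic in the unit disk, with $|A|\le M$ and $|B|\le1$. For every integer $k\ge1$,*
$$|A(0)B'(0)|\le2k\Big(\max_{|z|=1/2}|AB|+2^{-k}M\Big).$$

(ii) *Let $D$ be periodic and analytic for $y>0$, with $|D|\le M(\rho/y)^3$ for $y\le\rho$. Let $\gamma$ be a bump of scale $\rho$, meaning that its support has measure $O(\rho)$ and $\gamma^{(j)}=O(\rho^{-j})$ for $0\le j\le4$. Then $|\int\gamma(\theta)D(\theta+iy)\,d\theta|\le CM\rho$ for $0<y\le\rho$.*

*Proof.* (i) Let $B_k$ be the Taylor polynomial of $B$ of degree $k$, so that $|B-B_k|\le2^{-k}$ on $|z|=1/2$. Let $\mathfrak m$ denote the geometric mean of the modulus on this circle. Jensen's formula gives $|A(0)|\le\mathfrak m(A)$. Mahler's coefficient inequality [10] gives $|B'(0)|/2\le k\,\mathfrak m(B_k)$. Multiply these and use $\mathfrak m(A)\mathfrak m(B_k)=\mathfrak m(AB_k)$.

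(ii) Call the integral $I(y)$. Integration by parts shows that $|I^{(j)}(y)|\le CM\rho^{1-j}(\rho/y)^3$ for $j\le4$. Expand $I$ about $\rho$ to third order with integral remainder. The cubic factor in the remainder cancels $y^{-3}$. ∎

LEMMA 4.2. *We have $|m_\xi|\le Cn^{-3}$ and, for $\rho>0$,*
$$\Sigma\{d\ge\rho\}\le Cn^{-3}\Big(\frac1{n\rho}+\frac{\log^2n}{(n\rho)^2}\Big). \tag{4.1}$$
*Moreover, $\int\gamma Q\,d\nu=O(n^{-4})$ for each fixed smooth $\gamma$.*

*Proof.* Put $A=e^{-in\zeta}W$ and $B=e^{in\zeta}Q$. Then $|A|\le C/y$, $|B|\le1$, $AB=H$, and $AB'=Y+inH$. Define
$$T(\zeta)=\frac1{2\pi}\sum_\xi m_\xi\cot\frac{\zeta-\xi}2,\qquad D=nH+T=i\Big(Y-\sum_\xi m_\xi\kappa(\zeta-\xi)\Big)-iAB'.$$
Estimate the first term of $D$ by (3.5). For the second, apply Lemma 4.1(i) to the disk with center $\zeta$ and radius $y/2$, with $k=\lceil10\log_2n\rceil$. This gives
$$|D(\zeta)|\le\frac C{n^3y^2}+\frac{C\log n}y\max_{|\zeta'-\zeta|=y/4}|H(\zeta')|. \tag{4.2}$$

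Suppose that $|D|\le M_1y^{-2}+M_2y^{-3}$ with $M_1\ge n^{-3}$. Let $\gamma\ge0$ be a bump of scale $\rho$ supported in $\{d\ge\rho/2\}$. The measure $Q\nu$ is the weak boundary value of $\operatorname{Re}H$, and $T$ is real on $\mathbb T\setminus Z$. Lemmas 3.3 and 4.1(ii), together with (3.3), therefore give
$$0\le cn\int\gamma Ew\le\int\gamma T+C\big(M_1\rho^{-1}+M_2\rho^{-2}\big). \tag{4.3}$$

Let $|m_\xi|$ be the largest of the coefficients. Choose a fixed bump close to $\xi$, on the side where $m_\xi\cot\frac{\theta-\xi}2\le0$. If it is close enough, this term dominates the others, and $\int\gamma T\le-c|m_\xi|$. Thus (4.3) implies $|m_\xi|\le C(M_1+M_2)$. It follows that
$$n|H|\le C\big(M_1y^{-2}+M_2y^{-3}\big),\qquad n\int_{\rho\le d\le2\rho}Ew\le C\big(M_1\rho^{-1}+M_2\rho^{-2}\big). \tag{4.4}$$

We apply this twice. Initially $|H|\le Cn^{-3}/y$ by Lemma 3.3, so (4.2) allows $M_1=Cn^{-3}\log n$ and $M_2=0$. Then $|H|\le Cn^{-4}y^{-2}\log n$ by (4.4), and (4.2) now allows
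$$M_1=Cn^{-3},\qquad M_2=Cn^{-4}\log^2n.$$
This bounds $m_\xi$. Summing (4.4) over dyadic scales and adding (3.3) gives (4.1). The last assertion is Lemma 4.1(ii) applied to $H$ with $\rho=1$. ∎

The next lemma is the central step. Its proof uses a dilation identity of the kind introduced by Pohozaev [12].

LEMMA 4.3. *There are constants $K\ge10$ and $y_0\in(0,1)$ such that, with $h=Kn^{-1}\log n$,*
$$|Y(\xi+iy)|\ge cn^{-3}y^{-2}\qquad(\xi\in Z,\ h\le y\le y_0).$$

*Proof.* Put $\gamma=(\theta-\xi)\beta_\xi$ and $\alpha=\gamma a'/a$. Both are smooth, and $\alpha(\xi)=1$. We first show that
$$M_\xi:=\int\gamma Q'\,d\nu\ge cn^{-3}. \tag{4.5}$$

The Fourier coefficients of $\gamma F'$ and $\alpha F$ beyond degree $n$ have absolute sum $O(n^{-4})$, because $F+\psi(\cos\theta)$ is bounded and has degree at most $n/2$. Hence their integrals against $\nu$ are $O(n^{-4})$. So is $\int\alpha Q\,d\nu$, by Lemma 4.2. Therefore
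$$M_\xi=\int(\gamma s'-\alpha s)\,d\nu+O(n^{-4}).$$
The integrand vanishes on $\operatorname{supp}\mu$. It equals $\gamma e'-\alpha e$ almost everywhere, since $\gamma a_+'=\alpha a_+$. By (3.2),
$$M_\xi=\int\Big[(\gamma w)'E+\gamma b'ew+\alpha eRw+O(|\gamma|e^2)\Big]d\theta+O(n^{-4}).$$
In a small fixed neighborhood of $\xi$ we have $(\gamma w)'\ge c$, the second and third terms are nonnegative, and the fourth is absorbed by the first. The rest of the integral is $O(n^{-4})$ by (4.1). Lemma 3.2(iv) now gives (4.5).

Let $k(\theta)=\kappa(\xi+iy-\theta)$, so that $Y(\xi+iy)=\int kQ'\,d\nu$. Write
$$k=(1-\beta_\xi)k+k(\xi)\beta_\xi+k'(\xi)\gamma+\gamma_1 .$$
By (3.5) and the bound on $m_\xi$, the first two terms contribute $O(n^{-3}/y)$. The third contributes at least $cn^{-3}y^{-2}$ in modulus, because $|k'(\xi)|\asymp y^{-2}$. The remainder is supported in $\operatorname{supp}\beta_\xi$ and satisfies
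$$|\gamma_1'|+|\gamma_1|/d\le Cy^{-2}\min\{1,d/y\}.$$
By (3.4) and (4.1), for any $\epsilon>0$ its contribution is at most
$$Cy^{-2}\big(\epsilon\,\Sigma(\mathbb T)+\Sigma\{d\ge\epsilon y\}\big)\le Cn^{-3}y^{-2}\big(\epsilon+(\epsilon K)^{-1}+(\epsilon K)^{-2}\big).$$
Choose $\epsilon$ small, then $K$ large, and then $y_0$ small. ∎

We also take $y_0$ so small that $\psi(\cos\zeta)$ is analytic for $|y|\le2y_0$ and the points of $Z$ are more than $4y_0$ apart.

## 5. Counting the attainers.

Let $\ell=\log t$, and let $\ell_\Gamma$ equal $\ell$ on $\Gamma$ and $0$ elsewhere. Both functions change by at most $\log(1+n|\theta-\theta'|)$ between $\theta$ and $\theta'$. We use the same letters for their Poisson extensions, which take values in $[0,\log(1+\pi n)]$. Define the subharmonic functions
$$\begin{aligned}
U_0&=\log|Q'|-ny+\ell+2\ell_\Gamma,\\
U_1&=\log|s'|-ny+\ell+2\ell_\Gamma,\\
U_2&=\log|nW|+ny+\ell-2\ell_\Gamma .
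\end{aligned}$$
Here $U_0$ and $U_2$ are defined for $y>0$, and $U_1$ for $0<y<2y_0$.

LEMMA 5.1. *For $j=1,2$,*
$$\int_0^{y_0/4}\!\!\int_{\mathbb T}\frac{|U_j(\theta+iy)|}{(d+y+h)^2}\,d\theta\,dy\le C\log n .$$

*Proof.* Fix $\xi\in Z$ and write
$$[U]_{y,\rho}=\int\Pi_\rho(\theta-\xi)U(\theta+iy)\,d\theta,\qquad \lambda(\rho)=\log\Big(2+\frac{\log^3n}{n\rho}\Big).$$
We set $[U]_{y,0}=U(\xi+iy)$ and $U^+=\max\{U,0\}$.

*Step 1. Upper bounds.* Let $1/n\le\rho\le2$. We have $\Pi_\rho(\theta-\xi)\le C\rho/(\rho+d)^2$. Use (3.3) on $\{d\le1/n\}$ and (4.1) on the remaining dyadic shells to obtain
$$\int\Pi_\rho(\theta-\xi)\,(1+n^2t^2Ew)\,d\theta\le Ce^{\lambda(\rho)}. \tag{5.1}$$

On $\mathbb T$ put $t_0=\exp(\ell+2\ell_\Gamma)$ and $t_2=\exp(\ell-2\ell_\Gamma)$. Thus $t_0=t^3$ and $t_2=1/t$ on $\Gamma$, and both equal $t$ elsewhere. The weights $\Pi_\rho(\theta-\xi)t_j(\theta)$ change by a factor at most $C(1+n|\theta-\theta'|)^5$. Hence, for any positive measure $\vartheta$,
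$$\int\Pi_\rho(\theta-\xi)\,t_j\,(K_n*\vartheta)\,d\theta\le C\int\Pi_\rho(\theta-\xi)\,t_j\,d\vartheta . \tag{5.2}$$

The polynomials $Q\sin^2\theta$ and $Q\sin\theta$ are reproduced by a kernel of the type (3.1). Since $w^2Q'=(Q\sin^2\theta)'-2Q\sin\theta\cos\theta$, we get
$$w^2|Q'|\le Cn\,K_n*(|Q|w).$$
Moreover,
$$nt_0|Q|\le C(1+n^2t^2E).$$
Indeed, $nt_0r\le C$. On $\Gamma\cap\{t\ge2\}$ we have $b\ge ct/n$ and $be\le E$. Elsewhere we use $nt|e|\le1+n^2t^2e^2$. By (5.1) and (5.2), $[w^2e^{U_0}]_{0,\rho}\le Ce^{\lambda(\rho)}$. Jensen's inequality and the bound $[\log(1/w)]_{0,\rho}\le C$ then give
$$[U_0^+]_{0,\rho}\le C\lambda(\rho).$$

Next, $W(\cdot+i/n)$ is the convolution of $\nu$ with the kernel associated with $2e^{-u}\eta(u)$. Here $\eta$ is smooth, equal to $0$ for $u\le0$, and equal to $1$ for $u\ge1$. Also, $\ell$ and $\ell_\Gamma$ change by $O(1)$ between heights $0$ and $1/n$. Thus
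$$e^{U_2(\theta+i/n)}\le Cnt_2\,K_n*|\nu| .$$
On $\Gamma\cup\{t\le C\}$, the measure $nt_2|\nu|$ gives mass $O(1/n)$ to arcs of length $1/n$, by Lemma 3.2(iii). Elsewhere it has density at most $Cnt|e|w\le C(1+n^2t^2Ew)$. As before, $[U_2^+]_{1/n,\rho}\le C\lambda(\rho)$.

The functions $U_0$ and $U_2$ are bounded above on $y\ge0$ and $y\ge1/n$, respectively. They are therefore majorized by the Poisson integrals of their boundary values. For $j=0,2$ we conclude that
$$[U_j^+]_{y,\rho}\le C\lambda(y+\rho)\qquad(h\le y\le y_0,\ 0\le\rho\le1). \tag{5.3}$$

*Step 2. Lower bounds.* We have $t\ge cn\prod_{\xi'\in Z}|1-e^{i(\theta-\xi')}|$, so $\ell(\xi+iy)\ge\log(ny)-C$. By Lemma 4.3,
$$U_0+U_2=\log|nY|+2\ell\ge-C\qquad\text{at }\xi+iy,\quad h\le y\le y_0.$$
Together with (5.3) for $\rho=0$, this gives, for $j=0,2$,
$$U_j(\xi+iy)\ge-C\lambda(y)\qquad(h\le y\le y_0). \tag{5.4}$$

Now $s'=Q'+F'$ and $|F'|\le Cne^{ny/2}$. Since $K\ge10$, it follows that $|e^{U_1}-e^{U_0}|\le C/n$ for $h\le y\le y_0$. Because $\lambda(h)=O(\log\log n)$, both (5.3) and (5.4) hold for $j=1$ as well. For $0<y\le h$ we use only the bounds $|s'|\le Cne^{ny}$ and $|W|\le Ce^{-ny}/y$, which give
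$$U_j^+\le C\log n+\log(1/y),\qquad j=1,2. \tag{5.5}$$

*Step 3. Two-sided bounds.* Let $0<y\le y_0/4$ and $\rho=y+h$. Consider harmonic measure at $\xi+i(y+\rho)$ for the periodic strip between heights $y$ and $y_0$. By the Poisson formula for a strip, its density on the lower line is comparable to $\Pi_\rho(\theta-\xi)$. On the upper line it is at most $C\Pi_\rho(\theta-\xi)$. The sub-mean-value inequality therefore yields
$$[\,|U_j|\,]_{y,\rho}\le C\Big([U_j^+]_{y,\rho}+[U_j^+]_{y_0,\rho}+|U_j(\xi+i(y+\rho))|\Big).$$
By (5.3)–(5.5), the right side is $O(\lambda(y))$ for $y\ge h$ and $O(\log n+\log(1/y))$ for $y<h$. Divide by $y+h$ and integrate in $y$. The result is $O(\log n)$, since
$$\int_h^1\lambda(y)\,\frac{dy}y=O\big(\log n+(\log\log n)^2\big).$$
Summing over $\xi\in Z$ proves the lemma. ∎

By linearity, it suffices to prove Theorem 2.1 for $\varphi\ge0$. We write $\varphi(\theta)$ for $\varphi(\cos\theta)$ and set
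$$\mathcal M=\frac n{2\pi}\int_\Gamma\varphi\,d\theta+\frac{\log^2n}{2\pi^2}\sum_{\xi\in Z}\varphi(\xi).$$
This is twice the main term in (2.1).

Let $\delta=d$ on $\Gamma$ and $\delta=-d$ elsewhere. Take a smooth nondecreasing $\tau$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Take a smooth even $\eta\ge0$ that equals $1$ near $0$ and is supported in $(-y_0/4,y_0/4)$. With $\varrho=\sqrt{y^2+h^2}$, define on $\mathbb T\times\mathbb R$
$$\chi_-=\varphi(\theta)\eta(y)\,\tau(\delta/\varrho),\qquad\chi_+=\varphi(\theta)\eta(y)\,\big(1-\tau(-\delta/\varrho)\big).$$
For either choice of $\chi$, write $\chi^0=\chi(\cdot,0)$. Then
$$|\Delta\chi|\le C(d+|y|+h)^{-2},\qquad\int|(\chi^0)'|\le C,\qquad\int\chi^0=\int_\Gamma\varphi+O(h). \tag{5.6}$$
In the double integrals below, functions defined for $y>0$ are extended evenly in $y$.

LEMMA 5.2. *For $\chi=\chi_\pm$,*
$$\iint\log|s'|\,\Delta\chi=4\pi\mathcal M+O(\log n),\qquad\iint\log|W|\,\Delta\chi=-4\pi\mathcal M+O(\log n).$$

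*Proof.* By Lemma 5.1 and (5.6), $\iint U_j\Delta\chi=O(\log n)$ for $j=1,2$. Also, $\iint\Delta\chi=0$ and
$$\iint n|y|\,\Delta\chi=2n\int\chi^0=2n\int_\Gamma\varphi+O(\log n).$$

It remains to treat $\ell$ and $\ell_\Gamma$. Let $M$ be either of them, and let $\mathcal H$ be the periodic Hilbert transform, with kernel $\frac1{2\pi}\cot\frac{\theta-\theta'}2$. Expansion in Fourier series gives
$$\iint M\Delta\chi=-2\int_{\mathbb T}M\,\mathcal H(\chi^0)'.$$
We have $(\chi^0)'=\sum_\xi\delta'(\xi)\varphi(\xi)k_\xi+O(1)$. Here $k_\xi\ge0$ has integral $1$, is supported in $|\theta-\xi|\le2h$, and satisfies $|k_\xi'|\le Ch^{-2}$. The transform of the bounded term is bounded in $L^2$. Furthermore, $\mathcal Hk_\xi=O(1/h)$ everywhere, and
$$\mathcal Hk_\xi=\frac1{\pi(\theta-\xi)}+O\Big(1+\frac h{|\theta-\xi|^2}\Big)\qquad(4h\le|\theta-\xi|\le\pi).$$
Since $0\le M\le C\log n$, it follows that
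$$\int M\,\mathcal H(\chi^0)'=\sum_\xi\frac{\varphi(\xi)}\pi\int_{4h\le|\theta-\xi|\le y_0}\frac M\delta\,d\theta+O(\log n).$$
For $M=\ell$, the two sides of $\xi$ cancel. For $M=\ell_\Gamma$, the inner integral is
$$\int_{4h}^{y_0}\frac{\log(1+nu)}u\,du=\frac12\log^2n+O(\log n).$$
Thus $\iint\ell\,\Delta\chi=O(\log n)$ and
$$\iint\ell_\Gamma\,\Delta\chi=-\frac{\log^2n}\pi\sum_\xi\varphi(\xi)+O(\log n).$$
Substitution in the definitions of $U_1$ and $U_2$ gives both formulas. ∎

The poles of $W$ on the real axis will be counted by the following inequality.

LEMMA 5.3. *Let $S\not\equiv0$ be periodic, analytic for $y>0$, and continuous for $y\ge0$. If $\operatorname{Re}S\ge0$ on $\Gamma$, then*
$$\iint\log|S|\,\Delta\chi_-\ge-\pi\int|(\chi_-^0)'| .$$

*Proof.* Suppose first that $S$ is analytic across the real axis and that $\operatorname{Re}S>0$ on $\{\delta\ge h\}$. Near $\operatorname{supp}\chi_-$, the Laplacian of the even extension of $\log|S|$ consists of positive point masses and a measure on $y=0$. The density of that measure is $2\partial_y\log|S|=-2\partial_\theta\arg S$. Since $|\arg S|<\pi/2$ there, integration by parts gives the claim.

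In general, apply this to $S_k=S(\cdot+i/k)+\epsilon_k$, where $\epsilon_k\to0$ is chosen to make the real part positive on $\{\delta\ge h\}$. Then $\log|S_k|\to\log|S|$ locally in $L^1$ for $y>0$.

The means $\int\log|S_k(\theta+iy)|\,d\theta$ are convex in $y$ and converge at $y_0/2$ and $y_0$. They are therefore bounded below on $[0,y_0/4]$, uniformly in large $k$. Since the $S_k$ are uniformly bounded there, so are the integrals $\int|\log|S_k||\,d\theta$. Hence the convergence holds in $L^1$ up to the axis, and the inequality passes to the limit. ∎

*Proof of Theorem* 2.1. Finiteness of $V(x^n)$ is Lemma 3.2(ii). By the same lemma, the zeros of $s$ on $\mathbb T$ lie in the finitely many arcs $\{\delta\ge-h\}$, on which $\chi_+^0=\varphi$. Each is a zero of $s'$. Between two consecutive zeros in an arc, Rolle's theorem provides another zero of $s'$. Since $\varphi$ has bounded variation and $\chi_+\ge0$,
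$$2\sum_{\theta\in\mathbb T:\,s(\theta)=0}\varphi(\theta)\le\sum_{s'(\zeta)=0}\chi_+(\zeta)+C=\frac1{2\pi}\iint\log|s'|\,\Delta\chi_++C,$$
where the zeros of $s'$ are counted with multiplicity. By Lemma 5.2,
$$\sum_{\theta\in\mathbb T:\,s(\theta)=0}\varphi(\theta)\le\mathcal M+O(\log n). \tag{5.7}$$

For the opposite bound, let
$$X(\zeta)=\prod_{\theta\in\operatorname{supp}\mu}\big(1-\cos(\zeta-\theta)\big),\qquad S=-XW=X\,\mathcal C(Rw)-X\,\mathcal C\mu .$$
The function $X\mathcal C\mu$ is entire and is purely imaginary on the real axis. Since $Rw$ is Lipschitz, $\mathcal C(Rw)$ is continuous up to the axis, with real part $Rw$ there. On $\Gamma$ we have $R\ge b>0$, so $\operatorname{Re}S=XRw\ge0$. Also $S\not\equiv0$ by Lemma 4.3.

All zeros of $X$ are double. Hence Lemmas 5.2 and 5.3 give
$$-C\le\iint\log|S|\,\Delta\chi_-=4\pi\sum_{\theta\in\operatorname{supp}\mu}\chi_-^0(\theta)-4\pi\mathcal M+O(\log n).$$
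As $\chi_-^0\le\varphi$, we obtain
$$\sum_{\theta\in\operatorname{supp}\mu}\varphi(\theta)\ge\mathcal M-O(\log n). \tag{5.8}$$

Every point of $(-1,1)$ has two preimages in $\mathbb T$, and the endpoints contribute $O(1)$. Dividing (5.7) and (5.8) by two gives (2.1) for every set $A$ between the attainers and the active set. ∎

## 6. Comments.

For the problems considered here, the number of attainers is proportional to the number of decision variables. The block of constraint gradients in the Newton matrix of [11] thus has order $n^2$ entries. Theorem 2.1 suggests starting from Chebyshev-distributed points in $\Omega_-$, with a few more near each crossing point. Our constants are not explicit, however, and we make no claim about the accuracy of $p_*(n)$ at any particular $n$.

The second term comes from the multiplier and the slack having different power laws on the two sides of a crossing point. In the proof, this difference is the term $2\ell_\Gamma$. Crossings of higher order, and objectives involving derivatives as in state-constrained control, would have other power laws and may give other coefficients. Neither case is covered here, nor is the coefficient-norm objective in Problem I of [11].

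For index sets of dimension two or more, the counting of zeros is unavailable. We leave open even the leading constant in that case.
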